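\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The universal limit of simultaneous estimation and identification]
{The universal limit of simultaneous least-squares estimation and identification
of a linear continuous-time system}
\author{Claude}
\date{Autonomous unpublished manuscript}

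\begin{abstract}
We study the estimator which fits the latent trajectory and the matrices of a
linear continuous-time system by minimizing a single penalized least-squares
cost over a noisy record of length $T$. In every state dimension $N\ge2$ we
determine its limit as $T\to\infty$, and find that it does not depend on the
system observed. With a Gaussian prior, the estimated drift grows like
$T^{N/(N+1)}$ and becomes a chain of integrators. Its rescaled eigenvalues
converge to $i$ times the zeros of an extremal polynomial which depends only on
$N$, and which is the same for every homogeneous penalty of degree at least one.
The error on the reconstructed signal diverges, with an exact constant. When the
state has an unmeasured component, we also prove that alternating minimization,
however initialized, cannot approach any observable model.
\end{abstract}

\maketitle

\section{Introduction}

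A latent variable which evolves in time is usually modeled as the state of a
dynamic system whose matrices are unknown as well. A simple way to obtain both is
to write one least-squares cost for the trajectory and the matrices, and to
minimize it over each in turn, so that a smoother alternates with a regression.
The idea goes back at least to \cite{LO}. It was set up for linear systems in
continuous time by Aubin-Frankowski, Bensoussan and Qin \cite{ABQ}. They derive
the cost as a maximum a posteriori (MAP) criterion, show that it has a minimum,
and prove that the limit points of alternating minimization are critical points.
This leaves open the question on which the use of the method depends: given a
long record, which system does it return?

We show that, to leading order, the minimizer is always the same system. For a
state of dimension $N\ge2$ and the Gaussian prior of \cite{ABQ}, the estimated
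drift $\wh A$ has size $T^{N/(N+1)}$, and its eigenvalues are
\[
\Omega\,(i\nu_j+o(1)),\qquad j=1,\dots,N,\qquad
\Omega=\mathrm{const}\cdot T^{(N-1)/(N+1)} .
\]
The $\nu_j$ are the zeros of the monic polynomial $P_N$ of degree $N$ which
maximizes $\int_\R du/(1+P(u)^2)$. We prove that this polynomial is unique once
its zeros are centered. The identified model thus consists of asymptotically
undamped modes, whose frequency ratios depend neither on the data, nor on the
input, the observation matrix or the noise levels. They do not change if the
prior is replaced by an $\ell^1$ or a nuclear norm penalty. The mean squared
error of the reconstructed signal grows like $\Omega$, while that of the zero
estimate stays bounded. This is Theorem~\ref{thm:main}. One could hope that a
local algorithm, started near the true system, stops at a better point.
Theorem~\ref{thm:algo} excludes this as soon as one component of the state is not
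measured.

Maximizing over a growing number of latent values has long been known to give
inconsistent parameters \cite{NS,LR}, and in blind deconvolution it favors a
trivial solution \cite{LWDF}. The closest works are \cite{DTA} and \cite{DHS}.
Dutra, Teixeira and Aguirre \cite{DTA} show that costs of the present type give
the MAP of the noise path. They observe in simulations a bias on the damping, and
recommend adding the Onsager--Machlup divergence term. Dunlop, Helin and Stuart
\cite{DHS} prove that such ``noncentred'' MAP estimators of hyperparameters are
inconsistent in linear inverse problems. It is also known that a change of latent
coordinates can lower a transition loss, see \cite{HZL} for a recent instance,
and we use this observation in Section~\ref{sec:algo}. To our knowledge, the rate
of divergence, the existence of a limit independent of the system, and the
polynomials $P_N$ are new. The divergence term does not restore consistency in
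our setting (Remark~\ref{rem:OM}).

The mechanism is the following. By fitting the measurement noise, a drift $A$
lowers the cost by half the number of degrees of freedom of its smoother. The
estimator therefore looks for the most flexible smoother that the prior can
afford. We solve this deterministic problem in Section~\ref{sec:dof}. In
Section~\ref{sec:bound} we control the random cost over all matrices at once,
with no restriction on their size, stability or observability.

\section{The model}\label{sec:model}

The model fitted in \cite{ABQ} is
\begin{equation}\label{eq:model}
dx=(Ax+Bv)\,dt+G\,dw,\qquad dy=Cx\,dt+db,\qquad y(0)=0,
\end{equation}
with $x(t)\in\R^N$, $y(t)\in\R^p$ and a deterministic input $v(t)\in\R^d$. The
Wiener processes $w$ and $b$ have known invertible covariances $Q$ and $R$. The
initial state is Gaussian with mean $x_0$ and invertible covariance $\Pi_0$. The
matrices $C$ and $G$ are known, and $A,B$ have prior values $A_0,B_0$. We assume
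that $N\ge2$ and $C\ne0$. Multiplying $y$ and $C$ by $R^{-1/2}$, we take $R=I$.
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the norms
of $L^2(0,T)$ and $\ell^2$, and $^*$ for the conjugate transpose.

The cost \cite[(2.6)]{ABQ} is the sum of Gaussian prior terms on $A$, $B$ and
$x(0)$, and of
\[
\frac12\int_0^T\Big(\beta\,|\dot x-Ax-Bv-Gw|^2+Q^{-1}w\cdot w+|\dot y-Cx|^2\Big)dt ,
\]
where $\beta>0$ and $w(.)\in L^2$ is now a control. Minimizing in $w$ replaces
the first two terms by one, with covariance
\[
\Sigma=GQG^*+I/\beta .
\]
We only use that $\Sigma$ is fixed and positive definite. Since $y$ is not
differentiable, we expand the last square and drop the term $|\dot y|^2$, which
contains no unknown (see also Remark~\ref{rem:band}). For $Z=(A,B,x(.))$ with
$x(.)\in H^1(0,T;\R^N)$, this gives
\begin{align}
E(Z)&=\|\Sigma^{-1/2}(\dot x-Ax-Bv)\|^2+\|Cx\|^2,\label{eq:E}\\
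J(Z)&=\alpha\,\psi(A-A_0)+\frac\alpha2|B-B_0|^2
+\frac12\big|\Pi_0^{-1/2}(x(0)-x_0)\big|^2\nonumber\\
&\qquad+\frac12E(Z)-\int_0^TCx\cdot dy .\label{eq:J}
\end{align}
The last integral is defined path by path, through an integration by parts. The
\emph{Gaussian prior} of \cite{ABQ} is $\psi(A)=\frac12|A|^2$. We allow any
continuous $\psi$ which is positive outside $0$ and satisfies
$\psi(tA)=t^s\psi(A)$ for $t>0$, with some $s\ge1$.

We do not need the data to come from \eqref{eq:model}. We assume only that
\begin{equation}\label{eq:data}
y(t)=\int_0^tz(t')\,dt'+b(t),\qquad \|z\|^2=O_P(T),\qquad \|v\|^2=O(T).
\end{equation}
Here $b$ is a standard Wiener process, and the process $z$ and the function $v$
are defined and locally square integrable on $[0,\infty)$. The signal $z$ may
depend on $b$. Any system \eqref{eq:model} with a stable drift satisfies
\eqref{eq:data} if its input has bounded mean power. The weight $\alpha$ may be
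fixed or tuned with $T$, provided the prior is asymptotically negligible against
the length of the record:
\begin{equation}\label{eq:alpha}
0<\alpha_0\le\alpha\le T,\qquad \alpha/T\to0 .
\end{equation}

Throughout, $T\ge2$ and
\[
\theta=\frac{N-1}{N}.
\]
The letter $c$ denotes constants independent of $T$ and $Z$. The letter $L$
denotes almost surely finite random variables which do not depend on $Z$ and are
bounded in probability as $T\to\infty$. Both may change from line to line.

\section{Degrees of freedom of the model and an extremal polynomial}\label{sec:dof}

For the real $\omega$ such that $M=i\omega I-A$ is invertible, we set
\begin{equation}\label{eq:KSH}
K=CM^{-1}\Sigma^{1/2},\qquad S=I+KK^*,\qquad H=I-S^{-1}.
\end{equation}
For a stable $A$, $S$ is the spectral density of the output noise of the model,
and $H$ is the transfer function of its stationary smoother. For any $A$, we
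define the number of degrees of freedom per unit time by
\begin{equation}\label{eq:D}
D(A)=\frac1{2\pi}\int_\R\tr H(\omega)\,d\omega .
\end{equation}
We have $0\le\tr H\le\min(p,|K|^2)$, and $|K|\le c/|\omega|$ for
$|\omega|\ge2|A|$. So $D$ is finite and, by dominated convergence, continuous. We
want to know how large it can be for large $A$.

We will use the following estimate twice. Let $z_1,\dots,z_N$ be complex numbers
and $\Delta(u)=\prod_j|u-z_j|$. Suppose that every real $u$ is at distance at
least $\rho$ from one of the $z_j$. Then
$\Delta(u)\ge\rho\min_j|u-\re z_j|^{N-1}$, so that
\begin{equation}\label{eq:spread}
\int_\R\frac{du}{1+\Delta(u)^2}\le N\int_\R\frac{du}{1+\rho^2u^{2N-2}}
=c\,\rho^{-1/(N-1)}.
\end{equation}
Let $\cP\simeq\R^{N-1}$ be the space of real monic polynomials of degree $N$
whose zeros sum to $0$.

\begin{proposition}\label{prop:poly}
The function $\cI(P)=\int_\R du/(1+P(u)^2)$ has exactly one critical point $P_N$
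in $\cP$, and it is its maximum. The zeros $\nu_1<\dots<\nu_N$ of $P_N$ are real,
simple and symmetric about $0$. Set $I_N=\cI(P_N)/2\pi$. For all complex
$z_1,\dots,z_N$,
\begin{equation}\label{eq:sharp}
\frac1{2\pi}\int_\R\frac{du}{1+\prod_j|u-z_j|^2}\le I_N ,
\end{equation}
with equality only if the $z_j$ are the $\nu_j$ shifted by a common real number.
\end{proposition}

\begin{proof}
The function $\cI$ is smooth and positive. If $\sum z_j=0$, every real $u$ is at
distance at least $\frac12\max_j|z_j|$ from one of the $z_j$. By
\eqref{eq:spread}, $\cI$ tends to $0$ at infinity in $\cP$, so it has a maximum.
For uniqueness it suffices, as in \cite{MSS}, to show that the Hessian is
negative definite at every critical point. Indeed every trajectory of the
ascending gradient flow then converges to a critical point, and the basins of
attraction are disjoint open sets covering the connected space $\cP$.

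Write $\Phi(\sigma)=1/(1+\sigma^2)$ and let $P$ be critical. Then
$\int\Phi'(P)f=0$ for all polynomials $f$ of degree at most $N-2$. This also
holds for $f=P'$, since the integrand is then a derivative. Hence
\begin{equation}\label{eq:orth}
\int_\R\Phi'(P)\,f\,du=0\qquad\text{whenever }\deg f\le N-1 .
\end{equation}
As $\Phi'(P)=-2P\,\Phi(P)^2$, $P$ is an orthogonal polynomial for the positive
weight $\Phi(P)^2$. Its zeros are thus real and simple. So $P'$ has simple real
zeros $t_1,\dots,t_{N-1}$, and $P(t_j)P''(t_j)<0$. The polynomials
$f_j=P'/(u-t_j)$ form a basis of the tangent space of $\cP$. In this basis the
Hessian is
\[
h_{jk}=\int_\R\Phi''(P)f_jf_k\,du
=\int_\R\big(\Phi'(P)\big)'\,\frac{P'}{(u-t_j)(u-t_k)}\,du .
\]
For $j\ne k$ the fraction is a polynomial of degree $N-3$. An integration by
parts and \eqref{eq:orth} give $h_{jk}=0$.

Now fix $t=t_j$ and $a=P(t)$. For a smooth bounded function $\chi$, put
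\[
\langle\chi\rangle=\int_\R\frac{\chi(P(u))-\chi(a)}{(u-t)^2}\,du
=\int_\R\frac{(\chi(P))'}{u-t}\,du .
\]
The integrands are regular at $t$ because $P'(t)=0$. The fraction $P'/(u-t)^2$ is
the sum of $P''(t)/(u-t)$ and of a polynomial, which contributes $0$ as above.
Therefore $h_{jj}=P''(t)\langle\Phi'\rangle$.

We apply \eqref{eq:orth} to $f_j$ and to the polynomial $(P-a)/(u-t)^2$. This
gives
\[
\langle\Phi\rangle=0,\qquad a\langle\Phi'\rangle=\langle\sigma\Phi'\rangle .
\]
Since $\sigma\Phi'=2\Phi^2-2\Phi$, we obtain
\[
a\langle\Phi'\rangle=2\langle\Phi^2\rangle
=2\langle\Phi^2\rangle-4\Phi(a)\langle\Phi\rangle
=2\int_\R\frac{(\Phi(P)-\Phi(a))^2}{(u-t)^2}\,du>0 .
\]
As $aP''(t)<0$, it follows that $h_{jj}<0$. This proves uniqueness, and
uniqueness gives $P_N(-u)=(-1)^NP_N(u)$.

Finally, replacing a nonreal $z_j$ by its real part strictly increases the
integral in \eqref{eq:sharp}, and a real translation leaves it unchanged. This
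reduces the last statement to $\cP$.
\end{proof}

For instance $\cI(u^2-\cot\vartheta)=\pi\sqrt{\sin\vartheta}\,\cos(\vartheta/2)$
for $0<\vartheta<\pi$, which is largest at $\vartheta=\pi/3$. So
$P_2(u)=u^2-1/\sqrt3$ and $I_2=3^{3/4}2^{-5/2}$.

We denote the adjugate matrix by $\adj$, and set
\[
m(A)=|C\adj(A)\,\Sigma^{1/2}| .
\]
Note that $m^{1/N}$ is homogeneous of degree $\theta$.

\begin{proposition}\label{prop:dof}
Let $\lambda_n\to\infty$ and $A_n/\lambda_n\to\bar A$. If $\bar A$ is not
nilpotent, then $\lambda_n^{-\theta}D(A_n)\to0$. If $\bar A$ is nilpotent, then
\begin{equation}\label{eq:limsup}
\limsup_n\lambda_n^{-\theta}D(A_n)\le I_N\,m(\bar A)^{1/N}.
\end{equation}
If moreover $\lambda_n^{-\theta}D(A_n)\to I_N\,m(\bar A)^{1/N}>0$, the eigenvalues
of $A_n/(m(\bar A)^{1/N}\lambda_n^\theta)$ converge to $i\nu_1,\dots,i\nu_N$.
Finally, for all $A$,
\begin{equation}\label{eq:growth}
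D(A)\le c\,(1+|A|^\theta).
\end{equation}
\end{proposition}

\begin{proof}
Write the eigenvalues of $A_n$ as $i\lambda_n^\theta z_{n,j}$. Put
$\omega=\lambda_n^\theta u$ and $\Delta_n(u)=\prod_j|u-z_{n,j}|$. Since
$N\theta=N-1$, Cramer's rule gives
\begin{equation}\label{eq:cramer}
K(\omega)=\frac{C\adj\big((i\omega I-A_n)/\lambda_n\big)\Sigma^{1/2}}
{i^N\prod_j(u-z_{n,j})}.
\end{equation}
Choose $c_0>0$ with $2|A_n|\le c_0\lambda_n$. The frequencies
$|\omega|>c_0\lambda_n$ contribute $O(1/\lambda_n)$ to $D(A_n)$. For the others
the numerator in \eqref{eq:cramer} is bounded, so that
\begin{equation}\label{eq:dom}
\tr H(\omega)\le\frac{c}{1+\Delta_n(u)^2}.
\end{equation}
After extraction, we are in one of two cases.

Suppose first that $\rho_n=\max_j|z_{n,j}|\to\infty$. As $A_n$ is real, the
family $(z_{n,j})_j$ is invariant under $z\mapsto-\bar z$. For real $u$ we have
$|u-z|+|u+\bar z|\ge2|z|$. So \eqref{eq:spread} applies with $\rho=\rho_n$, and
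\eqref{eq:dom} gives $\lambda_n^{-\theta}D(A_n)\to0$.

Suppose next that $z_{n,j}\to z_j$ for all $j$, and let
$\Delta(u)=\prod_j|u-z_j|$. The eigenvalues of $A_n/\lambda_n$ tend to $0$. Hence
$\bar A$ is nilpotent and $\adj\bar A$ has rank at most one. Put $m=m(\bar A)$.
By \eqref{eq:cramer}, for almost every $u$ the matrix $K$ tends to a matrix of
rank at most one and of norm $m/\Delta(u)$. By \eqref{eq:dom} and dominated
convergence,
\[
\lambda_n^{-\theta}D(A_n)\to\frac1{2\pi}\int_\R\frac{m^2\,du}{m^2+\Delta(u)^2}.
\]
This is $0$ if $m=0$. Otherwise we rescale $u$ by $m^{1/N}$, and \eqref{eq:sharp}
bounds the limit by $I_Nm^{1/N}$. Equality forces the $z_j/m^{1/N}$ to be a real
translate of the $\nu_j$. The symmetry $z\mapsto-\bar z$ shows that the
translation is $0$.

Every subsequence has a further subsequence of one of these two types, which
proves the statements on $A_n$. The bound \eqref{eq:growth} follows by taking
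$\lambda_n=|A_n|$ and using the continuity of $D$.
\end{proof}

\section{A uniform lower bound and existence of a minimum}\label{sec:bound}

We now show that no model can gain much more than $TD(A)/2$ from the noise. The
optimal trajectory can be exponentially sensitive to $A$ when $A$ is unstable and
almost unobservable, so we do not discretize the set of matrices. We use instead
that a rational function of bounded degree has a bounded number of monotone
pieces. The estimate for one piece is of a kind familiar in isotonic regression
\cite{Zh}.

\begin{proposition}\label{prop:rat}
Let $(\xi_k)_{k\ge1}$ be i.i.d.\ real centered variables such that $|\xi_1|$ has
an exponential moment. There is an almost surely finite variable $\Xi$, depending
only on this sequence and on $N$, with the following property. Let $n\ge2N$ be an
integer and $\varphi=U/V$ a real rational function with $\deg U<\deg V=2N$.
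Suppose that the zeros of $V$ are nonreal and of modulus at most $n/2$. Then
$\sum_{k\ge1}\varphi(k)\xi_k$ converges, and its partial sums are bounded in
absolute value by
\[
\Xi\,(\log n)^2\,\|\varphi\|,\qquad\text{where }\ \|\varphi\|^2=\sum_{k\ge1}\varphi(k)^2 .
\]
\end{proposition}

\begin{proof}
By Bernstein's inequality, a sum of $j$ of the $\xi_k$ exceeds $t\sqrt j$ in
absolute value with probability at most $2e^{-t/c}$, for $t\ge1$. A union bound
shows that
\[
\Xi_0=\sup_{1\le j\le k}\frac{|\xi_j+\dots+\xi_k|}{\sqrt{k-j+1}\,\log(k+1)}
\]
is almost surely finite.

Suppose that $\varphi$ is nonnegative and monotone on an interval of integers
contained in $[1,n']$. Let $\varphi_1\ge\varphi_2\ge\dots$ be its values there,
followed by zeros. The $j$ largest values are taken on an interval of length $j$.
Summation by parts and the Cauchy--Schwarz inequality therefore bound the sum of
$\varphi(k)\xi_k$ over our interval by
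\begin{align*}
\Xi_0\log(n'+1)\sum_j(\varphi_j-\varphi_{j+1})\sqrt j
&\le\Xi_0\log(n'+1)\sum_j\frac{\varphi_j}{\sqrt j}\\
&\le c\,\Xi_0\log^2(n'+1)\Big(\sum_j\varphi_j^2\Big)^{1/2}.
\end{align*}
The real line splits into at most $6N+1$ intervals on which $\varphi$ is monotone
and of constant sign. Hence, for every interval of integers $\mathcal J\subset[1,n']$,
\begin{equation}\label{eq:block}
\Big|\sum_{k\in\mathcal J}\varphi(k)\xi_k\Big|
\le c\,\Xi_0\log^2(n'+1)\Big(\sum_{k\in\mathcal J}\varphi(k)^2\Big)^{1/2}.
\end{equation}

It remains to treat the tail. Take $V$ monic and put
$\widetilde U(u)=n^{-2N}U(nu)$. For $k\ge n$, the ratio $|V(k)|/k^{2N}$ lies
between $2^{-2N}$ and $2^{2N}$. So $|\varphi(k)|$ is comparable to
$|\widetilde U(k/n)|(n/k)^{2N}$. On polynomials $f$ of degree less than $2N$, the
quadratic forms $n^{-1}\sum_{n<k\le2n}f(k/n)^2$ are positive definite for
$n\ge2N$, and converge to $\int_1^2f^2$. They are thus uniformly positive
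definite, and the coefficients of $\widetilde U$ are bounded by
$c\,n^{-1/2}\|\varphi\|$. It follows that
$|\varphi(k)|\le c\sqrt n\,\|\varphi\|/k$ for $k\ge n$. The $\ell^2$ norm of
$\varphi$ on the block $(2^jn,2^{j+1}n]$ is then at most
$c\,2^{-j/2}\|\varphi\|$. We conclude by applying \eqref{eq:block} in $[1,n]$ and
in each block, and summing over $j\ge0$.
\end{proof}

From now on we write $\ell=\log(T+|A|)$.

\begin{proposition}\label{prop:noise}
Almost surely, for all $Z=(A,B,x(.))$,
\begin{equation}\label{eq:noise}
2\int_0^TCx\cdot db-E(Z)\le TD(A)+L\ell^2\Big(\sqrt{TD(A)}+|B|\sqrt T+\ell^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
Both sides are continuous in $A$, so we may assume that $A$ has no eigenvalue on
the imaginary axis. For $k\in\mathbb Z$, let $\omega_k=2\pi k/T$ and
\[
x_k=\frac1{\sqrt T}\int_0^Te^{-i\omega_kt}x\,dt,\qquad
g_k=\frac1{\sqrt T}\int_0^Te^{-i\omega_kt}\,db .
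\]
Let $v_k$ and $u_k$ be the corresponding coefficients of $v$ and of
$\Sigma^{-1/2}(\dot x-Ax-Bv)$. The $g_k$, $k\ge1$, are independent standard
complex Gaussian vectors, so their law does not depend on $T$. The primitives of
the partial Fourier sums of $db$ converge almost surely to $b$, uniformly on
$[0,T]$ \cite{IN}. An integration by parts and Parseval's identity then show
that, for all $Z$ simultaneously, the left side of \eqref{eq:noise} equals
\[
\lim_{n\to\infty}\sum_{|k|\le n}e_k,\qquad
e_k=2\re(g_k^*Cx_k)-|Cx_k|^2-|u_k|^2 .
\]
We have $e_0\le|g_0|^2$ and $e_{-k}=e_k$, so we consider $k\ge1$.

The trajectory need not be periodic. Let $\delta=x(T)-x(0)$, and let an index $k$
on the matrices \eqref{eq:KSH} mean evaluation at $\omega_k$. Then
\[
Cx_k=\mu_k+K_ku_k,\qquad \mu_k=CM_k^{-1}\big(Bv_k-\delta/\sqrt T\big).
\]
Put $f_k=S_k^{-1}\mu_k$. Maximizing in $u_k$ and using $S_k\ge I$, we get
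\begin{align}
e_k&=|g_k|^2-|g_k-\mu_k-K_ku_k|^2-|u_k|^2\nonumber\\
&\le|g_k|^2-(g_k-\mu_k)^*S_k^{-1}(g_k-\mu_k)
\le g_k^*H_kg_k+2\re(g_k^*f_k)-|f_k|^2 .\label{eq:ek}
\end{align}

Let $\Lambda=M^*\Sigma^{-1}M+C^*C$ and $F=S^{-1}CM^{-1}$. The identity
$S^{-1}K=K(I+K^*K)^{-1}$ gives
\[
H=C\Lambda^{-1}C^*,\qquad F=C\Lambda^{-1}M^*\Sigma^{-1},\qquad |F|\le c .
\]
Here $\Lambda$ is a quadratic matrix polynomial in $\omega$, with leading
coefficient $\Sigma^{-1}$, and it is positive definite for real $\omega$. Hence
$\det\Lambda$ is a real polynomial of degree $2N$, whose zeros are nonreal and of
modulus at most $c(1+|A|)$. Proposition~\ref{prop:rat} thus applies to the real
and imaginary parts of the entries of $H_k$ and of $F_k\delta$, as functions of
$k$, with some $n\le cT(1+|A|)$. Then $\log n\le c\ell$. Moreover the entries of
$H$ and $F$ are bounded by $c$ and have a bounded number of monotone pieces, so
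their total variation on $\R$ is at most $c$.

Comparing a Riemann sum with its integral, we obtain
$2\sum_{k\ge1}\tr H_k\le TD(A)+c$. We apply Proposition~\ref{prop:rat} to the
real and imaginary parts of the entries of $g_kg_k^*-I$. Since
$|H_k|^2\le\tr H_k$, this gives
\begin{equation}\label{eq:quad}
2\sum_{k\ge1}g_k^*H_kg_k\le TD(A)+L\ell^2\big(\sqrt{TD(A)}+1\big).
\end{equation}

We split $f_k=f_k'+f_k''$, with $f_k'=F_kBv_k$ and $f_k''=-F_k\delta/\sqrt T$. By
Doob's inequality and \eqref{eq:data}, the series $\sum_kv_kg_k^*$ converges and
its partial sums are bounded by $L\sqrt T$. Summation by parts gives
\[
\Big|\sum_{k\ge1}g_k^*f_k'\Big|\le L|B|\sqrt T,\qquad\text{and also}\qquad
\|f'\|\le c|B|\sqrt T .
\]
We have no bound on $\delta$, but Proposition~\ref{prop:rat} is homogeneous in
$\varphi$. It gives
\[
\Big|\sum_{k\ge1}g_k^*f_k''\Big|\le L\ell^2\|f''\|
\le L\ell^2\big(\|f\|+|B|\sqrt T\big).
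\]
As $2L\ell^2\|f\|-\|f\|^2\le L^2\ell^4$, the last two terms of \eqref{eq:ek} sum
to at most $L\ell^2(|B|\sqrt T+\ell^2)$. Together with \eqref{eq:quad}, this
proves \eqref{eq:noise}.
\end{proof}

\begin{proposition}\label{prop:lower}
For each $\eta\in(0,1)$ there is a variable $L$ such that, almost surely, for
all $Z$,
\begin{equation}\label{eq:lower}
J(Z)\ge\alpha\,\psi(A-A_0)+\frac\alpha4|B-B_0|^2-\frac{1+\eta}2\,TD(A)
-LT\Big(1+\frac{\ell^4}\alpha\Big).
\end{equation}
Moreover $J$ almost surely has a minimum.
\end{proposition}

\begin{proof}
Let $t=1-\eta/4$, so that $1/t\le1+\eta/2$. We have
$2\int Cx\cdot z\le(1-t)E(Z)+4\|z\|^2/\eta$, and $E$ is a quadratic form in
$(B,x)$. Hence
\[
E(Z)-2\int_0^TCx\cdot dy\ge
\frac1t\Big(E(A,tB,tx)-2\int_0^TC(tx)\cdot db\Big)-LT .
\]
We apply \eqref{eq:noise} at $(A,tB,tx)$. By Young's inequality, the term in
$\sqrt{TD(A)}$ is at most $\frac\eta2TD(A)+L\ell^4$. The term in $|B|\sqrt T$ is
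at most $\frac\alpha2|B-B_0|^2+L(T\ell^4/\alpha+T+\ell^4)$. Since $\alpha\le T$,
we obtain \eqref{eq:lower}.

Now fix $T$. By \eqref{eq:lower}, \eqref{eq:growth} and $s>\theta$, the pair
$(A,B)$ is bounded on each sublevel set of $J$. For bounded $(A,B)$, Gronwall's
lemma shows that the quadratic part of $J$ in $x$ is uniformly coercive on $H^1$.
The map $x\mapsto\int Cx\cdot dy$ is a continuous linear form on $H^1$. So the
sublevel sets are bounded. If $(A_n,B_n)\to(A,B)$ and $x_n\rightharpoonup x$ in
$H^1$, then $\dot x_n-A_nx_n-B_nv$ converges weakly in $L^2$ to $\dot x-Ax-Bv$.
Thus $J$ is weakly lower semicontinuous and attains its infimum, as in
\cite[Proposition~4.1]{ABQ}.
\end{proof}

\section{Limit of the minimum for long records}\label{sec:limit}

The prior and the gain $TD(A)/2$ balance when $A$ is of order
\begin{equation}\label{eq:lambda}
\lambda=(T/\alpha)^{1/(s-\theta)},\qquad\text{that is}\qquad
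\alpha\lambda^s=T\lambda^\theta .
\end{equation}
Proposition~\ref{prop:dof} suggests a limit problem, which contains no data:
\begin{equation}\label{eq:limit}
\min_{A\text{ nilpotent}}\ \bar J(A):=\psi(A)-\frac{I_N}2\,m(A)^{1/N}.
\end{equation}
A nilpotent matrix of rank $N-1$ whose kernel is not contained in $\ker C$ has
$m(A)>0$. Since $s>\theta$, the minimum in \eqref{eq:limit} is negative and is
attained on a nonempty compact set $\cN$. Optimality along the ray through a
point of $\cN$ gives $s\psi=\theta\frac{I_N}2m^{1/N}$ at that point. Therefore $m$
takes a single value $m_*>0$ on $\cN$, and
\begin{equation}\label{eq:value}
\min\bar J=-\Big(1-\frac\theta s\Big)\frac{I_N}2\,m_*^{1/N}.
\end{equation}
We define the frequency scale
\[
\Omega=m_*^{1/N}\lambda^\theta,
\]
which tends to infinity with $T$. We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:data} and \eqref{eq:alpha}. Let $\wh Z=(\wh A,\wh B,\wh x(.))$ be
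a minimizer of $J$, or more generally a random point with
$J(\wh Z)\le\min J+o_P(T\Omega)$. Then, in probability as $T\to\infty$:
\begin{enumerate}
\item[(i)] $\min J/(T\Omega)\to-\frac12(1-\theta/s)I_N$;
\item[(ii)] $\dist(\wh A/\lambda,\cN)\to0$;
\item[(iii)] the eigenvalues of $\wh A/\Omega$, suitably ordered, converge to
$i\nu_1,\dots,i\nu_N$;
\item[(iv)] the error on the signal satisfies
\[
\frac1{T\Omega}\int_0^T|C\wh x(t)-z(t)|^2dt\to\Big(1-\frac1{2N}\Big)I_N .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: an upper bound on $\min J$.} Fix $\bar A\in\cN$. Since
$\adj\bar A\ne0$, $\bar A$ is similar to the companion matrix of the polynomial
$\zeta^N$. Let $\bar A_\varepsilon$ be the image, under the same similarity, of
the companion matrix of the real polynomial $\prod_j(\zeta-i\varepsilon\nu_j)$. We
take $\varepsilon=\Omega/\lambda$, which tends to $0$, and
$A=\lambda\bar A_\varepsilon$. Then $A/\lambda\to\bar A$. As
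$\Omega^N=m_*\lambda^{N-1}$, we have
\[
\Omega^{-N}\det(i\Omega uI-A)=i^NP_N(u),\qquad
\Omega^{-N}\adj(i\Omega uI-A)\to\frac{\adj(-\bar A)}{m_*},
\]
uniformly for bounded $u$. Since $\adj\bar A$ has rank one, there are real unit
vectors $a$ and $e$ such that $C\adj(-\bar A)\Sigma^{1/2}a=m_*e$.

Fix $u_0>0$ and put $p_k=P_N(\omega_k/\Omega)$. Let $x$ be the real trigonometric
polynomial with coefficients
\[
x_k=\frac{e^*g_k}{1+p_k^2}\;\Omega^{-N}\adj(M_k)\Sigma^{1/2}a
\qquad\text{for }0<|\omega_k|\le u_0\Omega,
\]
and $x_k=0$ otherwise. Uniformly in this range of $k$, we have $|x_k|\le c|g_k|$
and
\[
\Sigma^{-1/2}M_kx_k=\frac{i^Np_k\,e^*g_k}{1+p_k^2}\,a,\qquad
Cx_k=\frac{e^*g_k}{1+p_k^2}\,(e+o(1)).
\]
Summing over this range gives
\begin{align*}
2\int_0^TCx\cdot db-E(A,0,x)
&=\sum_k\Big(\frac{|e^*g_k|^2}{1+p_k^2}+o(1)|g_k|^2\Big)\\
&=\frac{T\Omega}{2\pi}\int_{-u_0}^{u_0}\frac{du}{1+P_N(u)^2}+o_P(T\Omega).
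\end{align*}
Indeed the mean of the main sum is a Riemann sum, and its variance is
$O(T\Omega)$.

The remaining terms of $J(A,B_0,x)$ are easily estimated. We have
$E(A,0,x)=O_P(T\Omega)$. By the Cauchy--Schwarz inequality and \eqref{eq:data},
the terms containing $B_0v$ or $z$ are $O_P(T\sqrt\Omega)$. The $x_k$ are
centered and uncorrelated, so $|x(0)|^2=O_P(\Omega)$. Finally
$\alpha\psi(A-A_0)=T\lambda^\theta(\psi(\bar A)+o(1))$. As $u_0$ is arbitrary, we
conclude that
\begin{equation}\label{eq:upper}
\frac{\min J}{T\lambda^\theta}\le\min\bar J+o_P(1).
\end{equation}

\emph{Step 2: proof of} (i)--(iii). Writing $\log T=\log\alpha+\log(T/\alpha)$ and
using $\alpha\ge\alpha_0$, we have
\begin{equation}\label{eq:logs}
\ell^4/\alpha\le c\,\big(1+\log^4(T/\alpha)+\log^4(2+|A|)\big).
\end{equation}
So $1+\ell^4/\alpha\le o(1)(\lambda^\theta+|A|^\theta)$, uniformly in $A$. Put
$\widetilde A=\wh A/\lambda$. Dividing \eqref{eq:lower} by $T\lambda^\theta$ gives
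\[
\frac{J(\wh Z)}{T\lambda^\theta}\ge\psi(\widetilde A-A_0/\lambda)
-\frac{1+\eta}{2\lambda^\theta}D(\lambda\widetilde A)
-o_P(1)\big(1+|\widetilde A|^\theta\big).
\]
With \eqref{eq:upper}, \eqref{eq:growth} and $s>\theta$, this shows that
$\widetilde A$ and $\lambda^{-\theta}D(\lambda\widetilde A)$ are bounded in
probability. Define $\bar J_\lambda(A)=\psi(A)-D(\lambda A)/(2\lambda^\theta)$.
Since $\eta$ is arbitrary, we get
\begin{equation}\label{eq:sandwich}
\bar J_\lambda(\widetilde A)\le\frac{J(\wh Z)}{T\lambda^\theta}+o_P(1)
\le\min\bar J+o_P(1).
\end{equation}

Consider deterministic sequences $\lambda_n\to\infty$ and
$\widetilde A_n\to\bar A$. By Proposition~\ref{prop:dof}, the lower limit of
$\bar J_{\lambda_n}(\widetilde A_n)$ is at least $\bar J(\bar A)$ if $\bar A$ is
nilpotent, and at least $0$ otherwise. In both cases it is at least
$\min\bar J$. If $\bar J_{\lambda_n}(\widetilde A_n)\to\min\bar J$, then
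$\bar A\in\cN$ and we are in the equality case of Proposition~\ref{prop:dof}.

By compactness, given a ball and $\epsilon>0$, there is therefore an
$\epsilon'>0$ such that the following holds for all large $\lambda$ and all $A$
in the ball. First, $\bar J_\lambda(A)\ge\min\bar J-\epsilon$. Second, if
$\bar J_\lambda(A)\le\min\bar J+\epsilon'$, then $\dist(A,\cN)\le\epsilon$ and the
eigenvalues of $\lambda A/\Omega$ are within $\epsilon$ of the $i\nu_j$. Together
with \eqref{eq:sandwich} and \eqref{eq:value}, this proves (i)--(iii).

\emph{Step 3: proof of} (iv). For $\tau>0$, let
$J_\tau(Z)=J(Z)+\frac{\tau-1}2\|Cx\|^2$. The functional $\tau J_\tau(A,B,x/\tau)$
is exactly \eqref{eq:J} with each of $\alpha,\Sigma,\Pi_0,x_0,v$ multiplied by
$\tau$. This change multiplies $\lambda$ by $\tau^{-1/(s-\theta)}$ and the
function $m$ by $\tau^{1/2}$. By homogeneity in \eqref{eq:limit}, it multiplies
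$m_*^{1/N}$ by $\tau^{s/(2N(s-\theta))}$. Applying (i) to this functional gives
\[
\frac{\min J_\tau}{T\Omega}\to-j_0\,\tau^{-\gamma},\qquad
j_0=\Big(1-\frac\theta s\Big)\frac{I_N}2,\qquad
\gamma=\frac s{s-\theta}\Big(1-\frac1{2N}\Big).
\]
From $J_\tau(\wh Z)\ge\min J_\tau$ we deduce that
\[
\frac{\tau-1}2\,\frac{\|C\wh x\|^2}{T\Omega}\ge j_0(1-\tau^{-\gamma})-o_P(1).
\]
Taking $\tau$ close to $1$ on either side, we obtain
$\|C\wh x\|^2/(T\Omega)\to2j_0\gamma=(1-\frac1{2N})I_N$. Since
$\|z\|^2=o_P(T\Omega)$, this is (iv).
\end{proof}

For the prior of \cite{ABQ}, the limit problem can be solved in closed form. Let
$\kappa>0$ be the maximum of $|Ce|\,|\Sigma^{1/2}e'|$ over pairs $(e,e')$ of
orthogonal unit vectors of $\R^N$.

\begin{proposition}\label{prop:gauss}
For the Gaussian prior, $\lambda\cN$ is the set of matrices
\[
\Big(\frac{I_N\,\kappa^{1/N}\,T}{2N\alpha}\Big)^{\frac N{N+1}}
\sum_{j=1}^{N-1}e_je_{j+1}^* ,
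\]
where $(e_j)$ is an orthonormal basis with $|Ce_1|\,|\Sigma^{1/2}e_N|=\kappa$.
Moreover
\[
\Omega=\kappa^{\frac2{N+1}}\Big(\frac{I_N\,T}{2N\alpha}\Big)^{\frac{N-1}{N+1}}.
\]
\end{proposition}

\begin{proof}
Let $A$ be nilpotent of rank $N-1$, with nonzero singular values
$\sigma_1,\dots,\sigma_{N-1}$. Then $\adj A=\pm\sigma_1\cdots\sigma_{N-1}\,e\,e'^*$,
where $e$ and $e'$ are unit vectors spanning $\ker A$ and $\ker A^*$. They are
orthogonal, because $\ker A$ lies in the range of $A$. Write
$|A|^2=(N-1)\sigma^2$. The arithmetic-geometric mean inequality gives
$m(A)\le\kappa\sigma^{N-1}$. Equality holds if and only if all the $\sigma_j$
equal $\sigma$ and $(e,e')$ attains $\kappa$.

In that case, take an orthonormal basis in which $A$ is strictly upper
triangular. The last $N-1$ columns of $A/\sigma$ are then orthonormal. By
induction, and after changing signs, $Ae_{j+1}=\sigma e_j$ for all $j<N$.
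Conversely these matrices give equality when $(e_1,e_N)$ attains $\kappa$. It
remains to minimize $\frac12(N-1)\sigma^2-\frac12I_N\kappa^{1/N}\sigma^\theta$,
which gives $\sigma^{(N+1)/N}=I_N\kappa^{1/N}/(2N)$. The formulas follow from
$\lambda=(T/\alpha)^{N/(N+1)}$ and $\Omega=\kappa^{1/N}(\sigma\lambda)^\theta$.
\end{proof}

For example, take $N=2$, $C=(1,0)$ and $\Sigma=I$. Whatever the signal, the
estimator reports an oscillator of frequency asymptotic to
$3^{-1/4}(I_2T/4\alpha)^{1/3}$.

\begin{remark}[Square integrable data]\label{rem:band}
The result is not caused by the removal of the infinite constant in
Section~\ref{sec:model}. Replace $db$ by its Fourier sum over $|\omega_k|\le W_T$,
where $W_T/\Omega\to\infty$. Then $\dot y\in L^2$, and for the Gaussian prior $J$
differs by a finite constant from the cost of \cite{ABQ} minimized in $w$.
Theorem~\ref{thm:main} holds with the same proof. Indeed the random series in
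Proposition~\ref{prop:noise} were bounded through all their partial sums, and
Step~1 uses only frequencies $O(\Omega)$.
\end{remark}

\begin{remark}[The Onsager--Machlup correction]\label{rem:OM}
The correction advocated in \cite{DTA} consists here in minimizing
$J+\frac T2\tr A$. For the Gaussian prior this amounts to replacing $A_0$ by
$A_1=A_0-\frac T{2\alpha}I$. Compare a minimizer with the point $(A_1,B_0,0)$,
using \eqref{eq:lower}, \eqref{eq:growth} and \eqref{eq:logs}. This gives
\[
|\wh A-A_1|^2\le L\,(T/\alpha)\big((T/\alpha)^\theta+|\wh A|^\theta\big).
\]
Hence $\alpha\wh A/T\to-\frac12I$ in probability. Over unconstrained matrices, the
corrected estimator diverges faster, again to a limit independent of the data.
\end{remark}

\begin{remark}[Difference with EM]
In \cite[Remark~3.2]{ABQ} the scheme is related to Expectation-Maximization. The
two differ in that EM keeps the conditional law of the trajectory, while $J$ keeps
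only its mode. Integrating the trajectory out adds a log-determinant to the cost,
whose rate per unit time is $\frac1{4\pi}\int\log\det S\,d\omega$ for a stable
$A$. Since $\log\det S\ge\tr H$, this term outweighs the gain $D(A)/2$ which
drives Theorem~\ref{thm:main}. The theorem therefore does not apply to maximum
likelihood.
\end{remark}

\section{Alternating minimization algorithm}\label{sec:algo}

In this section the prior is Gaussian. The algorithm of \cite{ABQ} minimizes the
cost alternately in $(x(.),w(.))$ and in $(A,B)$. Its limit points are critical
points \cite[Theorem~5.1]{ABQ}, and this remains true for the data
\eqref{eq:data}. Indeed the iterates $(A_n,B_n)$ are bounded by \eqref{eq:lower}.
Each iteration lowers the cost by at least
$\frac\alpha2(|A_{n+1}-A_n|^2+|B_{n+1}-B_n|^2)$, and both half-steps are
continuous maps. So every limit point is a fixed point, hence a critical point
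of $J$.

The algorithm need not reach the minimum, and we do not claim that its output
obeys Theorem~\ref{thm:main}. We show that, when $C$ is not injective, no critical
point can identify an observable system. Let $\Theta$ be the orthogonal projector
on $\ker C$. Recall that $(A,C)$ is detectable if $A-YC$ is stable for some
matrix $Y$. If $\ker C\neq\{0\}$, every observable pair is detectable and
satisfies $CA\Theta\ne0$.

\begin{theorem}\label{thm:algo}
Assume \eqref{eq:data}, \eqref{eq:alpha} and $\ker C\ne\{0\}$. Let $\cK$ be a
compact set of pairs $(A,B)$ such that $(A,C)$ is detectable and $CA\Theta\ne0$.
With probability tending to $1$ as $T\to\infty$, $J$ has no critical point with
$(A,B)\in\cK$. On this event, alternating minimization has no limit point with
$(A,B)\in\cK$, whatever its initialization.
\end{theorem}

\begin{proof}
\emph{Step 1: necessary conditions.} Let $Z$ be a critical point with
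$(A,B)\in\cK$. Put $r=\dot x-Ax-Bv$ and $q=-\Sigma^{-1}r$. Varying $x$ shows that
$q$ is continuous and gives the two-point boundary problem
\begin{equation}\label{eq:tpbvp}
\begin{aligned}
\dot x&=Ax+Bv-\Sigma q,& x(0)&=x_0-\Pi_0q(0),\\
dq&=-A^*q\,dt+C^*(dy-Cx\,dt),\qquad& q(T)&=0 .
\end{aligned}
\end{equation}
Let $\Gamma=\Theta\Sigma^{-1}$, so that $C\Gamma=0$. Along the curve
$(e^{\varepsilon\Gamma}Ae^{-\varepsilon\Gamma},e^{\varepsilon\Gamma}B,
e^{\varepsilon\Gamma}x)$, the output $Cx$ is constant and $r$ becomes
$e^{\varepsilon\Gamma}r$. We have $\Sigma^{-1}r\cdot\Gamma r=|\Theta q|^2$. The
derivative of $J$ at $\varepsilon=0$ vanishes, so
\[
\|\Theta q\|^2=q(0)\cdot\Gamma x(0)
-\alpha\tr\big((A-A_0)^*(\Gamma A-A\Gamma)\big)
-\alpha\tr\big((B-B_0)^*\Gamma B\big).
\]
With constants now allowed to depend on $\cK$, this yields
\begin{equation}\label{eq:virial}
\|\Theta q\|^2\le c\,(1+\alpha+|q(0)|^2).
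\end{equation}
Since $J$ is convex in $x$, we also have $J(Z)\le J(A,B,0)$, hence
$E(Z)-2\int Cx\cdot dy\le cT$. Now $2\int Cx\cdot z\le\frac14E(Z)+4\|z\|^2$, and
\eqref{eq:noise} at $(A,B/2,x/2)$ gives $2\int Cx\cdot db\le\frac12E(Z)+LT$.
Therefore $E(Z)\le LT$, and all these critical points satisfy
\begin{equation}\label{eq:energy}
\|q\|^2+\|Cx\|^2+\|z\|^2\le LT .
\end{equation}

\emph{Step 2: choice of a record.} Fix a smooth function $\phi$ with compact
support in $(0,1)$ and $\int\phi^2=1$. For a rational $h>0$ and $j\ge0$, put
$\phi_j(t)=h^{-1/2}\phi(t/h-j)$ and $\xi_j=\int\phi_j\,db$. The $\xi_j$ are
independent standard Gaussian vectors. So, almost surely, for every such $h$,
\begin{equation}\label{eq:lln}
\frac1n\sum_{j<n}\xi_j\xi_j^*\to I .
\end{equation}
Suppose that the theorem fails. Since $L$ is bounded in probability, there are a
constant $L_0$ and times $T_n\to\infty$ such that, with probability bounded away
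from $0$, there is a critical point over $\cK$ satisfying \eqref{eq:energy} with
$L=L_0$. With positive probability this happens for infinitely many $n$. We fix
such a record $y$, for which \eqref{eq:lln} also holds. After extraction, we have
critical points $(A_n,B_n,x_n)$ on $[0,T_n]$, with adjoint states $q_n$, and
$(A_n,B_n)\to(\bar A,\bar B)\in\cK$.

\emph{Step 3: the initial term.} We claim that $|q_n(0)|^2=o(T_n)$. Otherwise
$T_n/|q_n(0)|^2$ is bounded along a subsequence. We divide \eqref{eq:tpbvp} by
$|q_n(0)|$. The terms in $v$, $y$ and $x_0$ vanish in the limit on each bounded
interval. After a further extraction, $(x_n,q_n)/|q_n(0)|$ converges locally
uniformly on $[0,\infty)$ to a solution of
\[
\dot x=\bar Ax-\Sigma q,\qquad \dot q=-\bar A^*q-C^*Cx,\qquad
x(0)=-\Pi_0q(0),\qquad |q(0)|=1 .
\]
By \eqref{eq:energy} and Fatou's lemma, $q$ and $Cx$ belong to $L^2(0,\infty)$.
Writing $\dot x=(\bar A-YC)x+YCx-\Sigma q$ with $\bar A-YC$ stable, we see that
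$x$ does too. So $x\cdot q$ is integrable. But
\[
x(0)\cdot q(0)<0,\qquad \frac d{dt}(x\cdot q)=-\Sigma q\cdot q-|Cx|^2\le0 ,
\]
which is a contradiction. The claim and \eqref{eq:virial} now give
\begin{equation}\label{eq:small}
\|\Theta q_n\|^2=o(T_n).
\end{equation}

\emph{Step 4: the noise reaches $\Theta q$.} We drop the index $n$, and put
$u=\Theta q$ and $W=\Theta A^*(I-\Theta)$. Since $\Theta C^*=0$,
\eqref{eq:tpbvp} gives
\[
Wq=-\dot u-\Theta A^*u,\qquad
d(Wq)=(CA\Theta)^*db+W\big(C^*(z-Cx)-A^*q\big)dt .
\]
We test the second equation against $\phi_j$, for $j<\lfloor T/h\rfloor$, and
integrate by parts using the first:
\[
(CA\Theta)^*\xi_j=\int_0^T\big(\dot\phi_j\,\Theta A^*u-\ddot\phi_j\,u\big)dt
-\int_0^T\phi_j\,W\big(C^*(z-Cx)-A^*q\big)dt .
\]
The $\phi_j$ have disjoint supports and unit norm. The Cauchy--Schwarz inequality
and \eqref{eq:energy} therefore give
\[
\sum_{j<\lfloor T/h\rfloor}|(CA\Theta)^*\xi_j|^2\le c_h\|u\|^2+cL_0T ,
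\]
where $c_h$ depends on $h$ and $c$ does not. We divide by $T=T_n$ and pass to the
limit, using \eqref{eq:lln} and \eqref{eq:small}. We obtain
$|C\bar A\Theta|^2\le cL_0h$ for every rational $h>0$. Hence $C\bar A\Theta=0$,
which contradicts $(\bar A,\bar B)\in\cK$.
\end{proof}

\end{document}
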